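# Minimax Efficiency of the Single Linkage Hierarchical Clustering Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Guralnik, Wang, Li and Moran studied single linkage hierarchical clustering (SLHC) as an estimator of the dendrogram of an unknown metric. They predicted that it can be beaten by using the measurements that lie off the minimum spanning tree. We bound the possible gain from both sides, in their log-normal model and for their $\ell_1$ loss. For $n\to\infty$ points and $N\gg\sigma^2\ln n$ measurements of each distance, we express the worst-case error per pair in units of $\sigma\sqrt{\ln n/N}$. The error of SLHC is exactly $2$. The least error of an estimator that sees only the weighted minimum spanning tree is exactly $1+1/\sqrt2\approx1.707$. An explicit estimator that also uses the other measurements has error below $1.640$. No estimator, including the full maximum likelihood estimator, has error below $\max_{1/2\le\alpha<1}\{\sqrt{\alpha/2}+\sqrt{\sin\pi\alpha}\}>1.523$.

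**AMS classification:** 62H30; 62C20; 60C05

## 1. Introduction

Hierarchical clustering turns a table of pairwise distances into a nested family of partitions. It is a standard tool in phylogenetics, gene expression analysis and the organization of sensor networks, where the distances are measured with error. Single linkage hierarchical clustering (SLHC) is a natural method in such settings. It is stable under perturbation of the distances [1], and it can be read off a minimum spanning tree (MST) [2].

Zhu et al. [3] proposed regarding the single linkage dendrogram of the true metric as a parameter, to be estimated from independent noisy measurements of the distances. They showed that applying SLHC to the estimated distances is consistent. For log-normal noise, among other models, they also identified SLHC with the maximizer of a partial likelihood that retains only the measurements on a spanning tree. This led them to expect that the full maximum likelihood estimator (MLE) would do better. Their sequel [4] supports this with simulations on five points. Neither paper proves that the discarded measurements help, or bounds how much they can help.

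Rates for hierarchical clustering are known in other models, notably for the cluster tree of a sampled density [5]. Huang, Jiradilok and Mossel [6] denoise distances between points sampled from a metric measure space under a lower mass condition. These results do not cover an arbitrary finite metric. The closest lower bound we know is that of Gu, Li and Xu [7], who show that deciding graph connectivity takes $\Omega(n^2\log n)$ noisy binary queries, even adaptively. They compare a uniform spanning tree with the same tree minus one edge, and we borrow this comparison. Their theorem leaves the constant unspecified. In our regime SLHC already has the optimal order, so the leading constant is what measures any improvement.

We find the exact constant for SLHC and for the best estimator based on the weighted MST. We then construct an estimator that beats every MST-based one, and prove a lower bound for all estimators. In short, the worst-case error of SLHC can be reduced by 18%, and it cannot be reduced by 24%. We do not determine the optimal constant within this range.

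Both bounds come from one combinatorial question: can an edge be removed from a tree so that it is hard to locate both before and after its removal? A long path offers many edges to remove, but afterwards the two loose ends are conspicuous. Our estimator exploits a quantitative form of this observation. Our lower bound uses random trees whose paths are longer than those of a uniform spanning tree and whose loose ends are still well concealed.

Section 2 states the combinatorial results, which are proved in the appendices. Section 3 contains the model, the main theorem and the estimators. Section 4 proves the lower bounds, and Section 5 discusses the consequences.

## 2. Preliminaries

### 2.1. Single Linkage, Paths and Cuts

Let $O$ be a set of $n$ points and let $E=\binom O2$. For $w\in\mathbb R^E$ put
$$\mathfrak{sl}(w)_{xy}=\min_P\max_{e\in P}w_e,$$
where $P$ runs over the paths from $x$ to $y$ in the complete graph. For a metric $w$, this is the ultra-metric encoding its single linkage dendrogram. The map $\mathfrak{sl}$ commutes with increasing functions, is 1-Lipschitz in the supremum norm, and depends only on a weighted MST.

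If $h=\mathfrak{sl}(w)_{xy}$, then some simple path from $x$ to $y$ has all its weights at most $h$. Also, some cut separating $x$ from $y$ has all its weights at least $h$: take the edges leaving the component of $x$ in the graph $\{e:w_e<h\}$.

### 2.2. Locating a Missing Edge of a Tree

#### 2.2.1. Tip weights

We assign weights to the vertices of a forest so as to favour the ends of long thin branches. Fix
$$p=\frac29,\qquad\beta=\frac{18}{11},\qquad\psi(z)=\frac{z^\beta}{z^\beta+(1-z)^\beta}\quad(0<z\le1).$$
Let $C$ be a tree with $|C|$ vertices, rooted at $o$, and let $a$ be a vertex. Let $s_1<\dots<s_k=|C|$ be the sizes of the subtrees rooted at $a$, at its parent, and so on up to $o$. With $s_0=1$, set
$$q_{C,o}(a)=\prod_{j=1}^k\psi(s_{j-1}/s_j).$$
Write $q_C=q_{C,c}$, where $c$ is a centroid of $C$, that is, a vertex whose removal leaves components of size at most $|C|/2$. Ties are broken by a fixed order on $O$. For a forest $F$ with vertex set $O$, the *tip weight* of a vertex $a$ in the component $C$ is
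$$\pi_F(a)=\frac{|C|}{n}\,q_C(a).$$

**Lemma 2.1.** *For every forest $F$ on $O$, $\sum_{a\in O}\pi_F(a)\le1$.*

The next result says that cutting a long path usually creates two ends of large weight.

**Proposition 2.2.** *There is an absolute constant $K$ with the following property. If $P_1,\dots,P_k$ are paths in distinct components of a forest $F$ on $O$, then*
$$\sum_{e=ab\,\in\,P_1\cup\dots\cup P_k}\big(\pi_{F-e}(a)\,\pi_{F-e}(b)\big)^{-p/2}\le K\,n\,k^p.$$

Both statements are proved in Appendix A. The main step is a discrete relative of the exponential integrability of the Marcinkiewicz integral [8].

#### 2.2.2. Hidden bridges

A *list rule of size $L$* is a map $\mathcal L$ assigning to each graph a set of at most $L$ pairs of vertices.

**Proposition 2.3.** *Fix $\alpha\in[1/2,1)$. On a set of $2M$ vertices, two of which are $x$ and $y$, there are a random forest $F$ and a random pair $e$ such that $x,y$ are disconnected in $F$ and connected in $F+e$, and the following hold as $M\to\infty$.*

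*(a) If $A<\alpha$, then $\mathbb P\{e\in\mathcal L(F+e)\}\to0$ uniformly over list rules of size $M^A$.*

*(b) If $B<2\sin\pi\alpha$, then $\mathbb P\{e\in\mathcal L(F)\}\to0$ uniformly over list rules of size $M^B$.*

The proof is in Appendix B. The trees are a variant of the regenerative trees of Pitman and Winkel [9], with their two parameters equal. Counting the choices of an edge from both sides is familiar from the spectral sensitivity of Boolean functions [10].

## 3. Estimation of SLHC

### 3.1. Statistical Model and Main Result

Let $\Theta_n$ be the set of metrics $\theta$ on $O$ with $0<\theta_e\le1$ for all $e\in E$. The upper bound fixes the unit of length. Following [3], we observe
$$X_e(i)=\theta_e\exp(\sigma\xi_e(i)),\qquad e\in E,\quad1\le i\le N,$$
where the $\xi_e(i)$ are independent standard normal variables. We take $\sigma$ to be known.

The MLE of a single distance $\theta_e$ is the geometric mean $\bar\theta_e$ of its measurements. The vector $\bar\theta$ is sufficient, so every estimator may be regarded as a randomized function of it. The SLHC estimator is $\bar u=\mathfrak{sl}(\bar\theta)$. We call an estimator *tree-based* if it is a possibly randomized function of the MST of $\bar\theta$ and the lengths of that tree's edges. SLHC is tree-based, as is any post-processing of it.

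We use the $\ell_1$ loss of [3], and normalize the worst-case risk as
$$R_n(\hat u)=\sup_{\theta\in\Theta_n}\frac{\mathbb E_\theta\sum_{e\in E}|\hat u_e-\mathfrak{sl}(\theta)_e|}{\binom n2\,\sigma\sqrt{\ln n/N}}.$$
Throughout, $n\to\infty$, and $\sigma>0$ and $N$ depend on $n$ in any way such that
$$\eta:=\sigma\sqrt{2\ln n/N}\longrightarrow0.$$

**Theorem 3.1.**

*(a) The SLHC estimator satisfies $R_n(\bar u)\to2$.*

*(b) The infimum of $R_n$ over tree-based estimators tends to $1+1/\sqrt2$.*

*(c) There is an ultra-metric-valued estimator $\tilde u$, computable from $\bar\theta$ in $O(n^2\ln^2n)$ real-number operations, with*
$$\limsup R_n(\tilde u)\le1+3/\sqrt{22}<1.640.$$

*(d) Every sequence of estimators $\hat u$ satisfies*
$$\liminf R_n(\hat u)\ge\max_{1/2\le\alpha<1}\Big\{\sqrt{\alpha/2}+\sqrt{\sin\pi\alpha}\Big\}>1.523.$$

The numerical bound in (d) follows by taking $\alpha=0.59$. The value $\alpha=1/2$, which corresponds to the scaling of uniform spanning trees, gives only $3/2$.

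In this section we prove (a), (c) and the upper bound in (b).

### 3.2. Passing to Gaussian Weights

Put $Y_e=\eta^{-1}\ln\bar\theta_e$ and $w_e=\eta^{-1}\ln\theta_e$. Then $Y=w+\zeta$, where the $\zeta_e$ are independent centred normal variables of variance $1/(2\ln n)$. Thus
$$\mathbb P\{\zeta_e>t\}\le n^{-t^2}\quad(t\ge0),\qquad\mathbb P\{\zeta_e>t\}=n^{-t^2+o(1)}\quad(t>0\text{ fixed}).\tag{1}$$
The denominator of $R_n$ equals $\binom n2\eta/\sqrt2$.

**Lemma 3.2.** *Let $v=v(Y)\in\mathbb R^E$ satisfy $\|v-\mathfrak{sl}(Y)\|_\infty\le2$. Suppose that for each $\delta>0$,*
$$\sup_{w,e}\mathbb P\{|v_e-\mathfrak{sl}(w)_e|>c+\delta\}\to0.$$
*Then the estimator $\hat u_e=\exp(\eta v_e)$ has $\limsup R_n(\hat u)\le\sqrt2\,c$.*

*Proof.* Let $\Delta=|v_e-\mathfrak{sl}(w)_e|$. Since $\mathfrak{sl}(\theta)_e\le1$, we have $|\hat u_e-\mathfrak{sl}(\theta)_e|\le\eta\Delta\exp(\eta\Delta)$. Moreover $\Delta\le2+\|\zeta\|_\infty$, and (1) gives $\mathbb P\{\|\zeta\|_\infty>2+t\}\le2^{-t^2}$. Hence $\Delta\exp(\Delta)$ is bounded in $L^2$, uniformly in $n,w,e$. By Cauchy–Schwarz, the event $\Delta>c+\delta$ contributes $o(\eta)$ to the expected error. Its complement contributes at most $\eta(c+\delta+o(1))$. ∎

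### 3.3. The Risk of SLHC

Union bounds over the path and the cut of Section 2.1 show that, with probability at least $1-2n^{-\delta^2}$,
$$-\sqrt2-\delta\le\mathfrak{sl}(Y)_{xy}-\mathfrak{sl}(w)_{xy}\le1+\delta.\tag{2}$$
Lemma 3.2 therefore gives $\limsup R_n(\bar u)\le2$.

The lemma also applies to $v=\mathfrak{sl}(Y)+(\sqrt2-1)/2$, with $c=(1+\sqrt2)/2$. The resulting estimator is a multiple of $\bar u$, so it is tree-based. This proves the upper bound in (b).

To finish (a), fix $k$ and $\delta\in(0,1)$, and split $O$ into $k$ nearly equal groups. Let $w=-3$ within groups and $w=0$ between them. This defines an ultra-metric $\theta\in\Theta_n$. By (1), with probability tending to one, each group has a spanning path on which $Y\le-3/2$, and every two groups are joined by an edge with $Y_e\le-\sqrt2+\delta$. Then $\bar u_e\le\exp(-\eta(\sqrt2-\delta))$ for all pairs $e$ between groups, whereas $\mathfrak{sl}(\theta)_e=1$. Consequently
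$$\liminf R_n(\bar u)\ge\sqrt2(\sqrt2-\delta)(1-1/k).$$
Letting $\delta\to0$ and $k\to\infty$ proves (a).

### 3.4. Using the Measurements off the Tree

For $r\in\mathbb R$, let $F_r$ be the minimum spanning forest of the graph $\{e:Y_e\le r\}$, weighted by $Y$. It consists of the MST edges of weight at most $r$. (Ties have probability zero.) For a forest $F$ and a pair $e=ab$, define
$$\ell_F(e)=\sqrt{-\log_n\big(\pi_F(a)\pi_F(b)\big)},\qquad g_F(e)=\max\{\sqrt2-\ell_F(e),0\}.$$
Say that $e$ is *accepted at level $r$* if
$$Y_e\le r+g_{F_r}(e).$$
A pair of conspicuous tips is thus accepted even when its measured length is somewhat too large. This is a weighted Bonferroni test whose weights come from an earlier round of testing, in the spirit of [11].

Let $\tilde Y_e$ be the least $r$ in the grid $(\ln n)^{-1}\mathbb Z$ at which $e$ is accepted. Then
$$Y_e-\sqrt2\le\tilde Y_e\le Y_e+1/\ln n.\tag{3}$$
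With $t_0=(1+p)^{-1/2}=3/\sqrt{11}$, our estimator is the ultra-metric
$$\tilde u_e=\exp\Big(\eta\Big[\mathfrak{sl}(\tilde Y)_e+\frac{\sqrt2-t_0}{2}\Big]\Big).$$
There are at most $n$ distinct forests $F_r$, and the tip weights of each take $O(n)$ operations. By (3), each pair has $O(\ln n)$ candidate levels, and the forest at a given level is found by binary search. This gives the stated running time.

The following proposition improves the upper end of (2) at no cost to the lower end.

**Proposition 3.3.** *Fix $\delta>0$. With probability tending to one, uniformly in $w\in\mathbb R^E$ and $xy\in E$,*
$$-\sqrt2-\delta\le\mathfrak{sl}(\tilde Y)_{xy}-\mathfrak{sl}(w)_{xy}\le t_0+\delta+1/\ln n.$$

Together with (3) and Lemma 3.2, applied with $c=(\sqrt2+t_0)/2$, this proves Theorem 3.1(c).

*Proof.* Write $h=\mathfrak{sl}(w)_{xy}$.

*Lower inequality.* Let $D$ be a cut separating $x$ from $y$ on which $w\ge h$. Consider a level $r=h-\sqrt2-d$ with $d\ge\delta$. Let $F'$ be the minimum spanning forest of $\{e\notin D:Y_e\le r\}$. It is independent of the measurements on $D$.

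If some edge of $D$ is accepted at level $r$, then some $e\in D$ satisfies $Y_e\le r+g_{F'}(e)$. Indeed, either an edge of $D$ has $Y_e\le r$, or $F_r=F'$. Conditionally on $F'$, this event has probability at most
$$\sum_{e\in D}n^{-(d+\min\{\sqrt2,\,\ell_{F'}(e)\})^2}\le n^{-d^2}\sum_{ab\in D}\big(n^{-2}+\pi_{F'}(a)\pi_{F'}(b)\big)\le n^{-d^2},$$
by (1) and Lemma 2.1. Summing over all grid levels $r\le h-\sqrt2-\delta$ gives at most
$$\sum_{j\ge0}n^{-(\delta+j/\ln n)^2}\le n^{-\delta^2}\sum_{j\ge0}\exp(-2\delta j)\longrightarrow0.$$
Every path from $x$ to $y$ meets $D$, so the lower inequality follows.

*Upper inequality.* Let $r$ be the least grid point that is at least $h+t_0+\delta$. Fix a simple path $P=(x_0,\dots,x_m)$ from $x$ to $y$ on which $w\le h$.

Given a forest $F$, travel from $x$ to $y$ as follows. From the current vertex, move within its component of $F$ to the last vertex $x_j$ of $P$ that lies in this component. Stop if $j=m$; otherwise cross the edge $x_jx_{j+1}$ and repeat. Call the paths traversed inside components the *legs* of $F$, and the edges crossed between components its *links*.

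The legs lie in distinct components. Moreover,
$$\text{if }e\text{ is a link of }F,\text{ then }e\text{ lies on a leg of the forest }F+e.\tag{4}$$
To see this, note that adding $e$ merges two consecutive components of the route and changes no other component. The new route enters the merged component where the old one entered the first, and leaves where the old one left the second.

All edges of $F_r$ are accepted at level $r$. It therefore suffices to show that, with high probability, all links of $F_r$ are accepted too. Every link is an edge of $P$ with $Y_e>r$, so the number $k$ of legs of $F_r$ satisfies
$$\mathbb Ek\le1+n^{1-t_0^2}\le2n^{1-t_0^2}.\tag{5}$$

For $e=ab\in P$, let $F^e$ be the minimum spanning forest of $\{f\ne e:Y_f\le r\}$. Let $B_e$ be the event that $e$ is a link of $F^e$. Put $\ell=\ell_{F^e}(e)$, $g=g_{F^e}(e)$ and
$$V_e=\big(\pi_{F^e}(a)\pi_{F^e}(b)\big)^{-p/2}=n^{p\ell^2/2}.$$
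All of these are functions of $F^e$, which is independent of $Y_e$.

If $e$ is a link of $F_r$ that is not accepted, then $F_r=F^e$, the event $B_e$ holds, and $\zeta_e>t_0+\delta+g$. Since $1-\ell^2/2\le\sqrt2\,g$ and $\sqrt2\,p\le2t_0$,
$$(t_0+\delta+g)^2\ge\delta^2+t_0^2+2t_0g\ge\delta^2+t_0^2+p-p\ell^2/2.$$
Using (1), and then $\mathbb P\{Y_e\le r\}\ge1/2$ with independence, we bound the probability that some link is not accepted by
$$n^{-\delta^2-t_0^2-p}\sum_{e\in P}\mathbb E[1_{B_e}V_e]\le2n^{-\delta^2-t_0^2-p}\;\mathbb E\sum_{e\in P}1_{B_e\cap\{Y_e\le r\}}V_e.\tag{6}$$

On $B_e\cap\{Y_e\le r\}$, the edge $e$ is a bridge of the graph $\{f:Y_f\le r\}$. Hence $F_r=F^e+e$, and by (4) the edge $e$ lies on a leg of $F_r$. Proposition 2.2 now bounds the last sum in (6) by $Knk^p$. By Jensen's inequality and (5), the right side of (6) is at most
$$4K\,n^{-\delta^2+1-(1+p)t_0^2}=4K\,n^{-\delta^2}.\qquad∎$$

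## 4. Limits on Improving SLHC

### 4.1. Reduction to Testing

Fix $\mu>0$. For a graph $G$ on $O$, let $\theta^G$ equal $\exp(-\eta\mu)$ on the edges of $G$ and $1$ on all other pairs. For large $n$ these values lie in $[1/2,1]$, so $\theta^G\in\Theta_n$. The value $\mathfrak{sl}(\theta^G)_{xy}$ is $\exp(-\eta\mu)$ if $x,y$ are connected in $G$, and $1$ otherwise.

In this section we add $\mu$ to every coordinate of $Y$. Its mean is then $0$ on $G$ and $\mu$ off $G$. We write $\mathbb P_G$ for its law, averaged over $G$ when $G$ is random. Two sequences of laws are *indistinguishable* if their total variation distance tends to zero.

We use two standard tools. The first is Le Cam's method (see [12]).

**Lemma 4.1.** *Let $G_0,G_1$ be random graphs. Let $E'$ be a fixed set of at least $(\gamma-o(1))\binom n2$ pairs, each almost surely connected in $G_0$ and disconnected in $G_1$. If the laws of $\hat u$ under $\mathbb P_{G_0}$ and $\mathbb P_{G_1}$ are indistinguishable, then $\liminf R_n(\hat u)\ge\gamma\mu/\sqrt2$.*

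*Proof.* For any output, its losses on $E'$ under the two hypotheses add up to at least $|E'|(1-\exp(-\eta\mu))$. Integrating against the minimum of the two laws shows that one of the expected losses is at least $(1/2-o(1))|E'|\eta\mu$. ∎

The second is the detection bound for a single shifted Gaussian coordinate.

**Lemma 4.2.** *Let $(G,e)$ be a random graph and a random pair, independent of $\zeta$. Suppose that $\mathbb P\{e\in\mathcal L(G)\}\to0$ uniformly over list rules of size $n^A$. If $t^2<A$, then the laws of $(G,\zeta)$ and $(G,\zeta+t1_e)$ are indistinguishable.*

*Proof.* Put $\lambda_f=\mathbb P\{e=f\mid G\}$. The likelihood ratio is $\sum_f\lambda_fL_f$, where $L_f$ is the likelihood ratio for shifting $\zeta_f$ by $t$. The $L_f$ are independent, with $\mathbb EL_f=1$ and $\mathbb EL_f^s=n^{s(s-1)t^2}$. We must show that $\sum_f\lambda_f(L_f-1)\to0$ in $L^1$.

The set $\mathcal L(G)=\{f:\lambda_f>n^{-A}\}$ has at most $n^A$ elements. Its terms contribute at most $2\mathbb P\{e\in\mathcal L(G)\}=o(1)$.

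For the rest, choose $s\in(1,2]$ with $st^2<A$. The von Bahr–Esseen inequality [13] states that $\mathbb E|\sum Z_i|^s\le2\sum\mathbb E|Z_i|^s$ for independent centred variables. Applied conditionally on $G$, it gives
$$\mathbb E\Big|\sum_{f\notin\mathcal L(G)}\lambda_f(L_f-1)\Big|^s\le4n^{(s-1)(st^2-A)}\longrightarrow0.\qquad∎$$

### 4.2. Tree-Based Estimators

*Proof of the lower bound in Theorem 3.1(b).* Fix $\mu\in(2,1+\sqrt2)$. Choose a small $\varepsilon>0$, and then $t<1$ close to $1$, so that
$$(\mu-t)^2<2-2\varepsilon,\qquad2(1-t^2)<\varepsilon.$$
Let $G_0$ be the path $1,2,\dots,n$, and call a pair $e$ *long* if $Y_e>t$.

We first show that, with high probability under $\mathbb P_{G_0}$, the MST has no long edge. Path edges are long independently, with probability $\rho=n^{-t^2+o(1)}$. Removing the long ones splits the path into segments. The probability that some segment has fewer than $n^{1-\varepsilon}$ vertices is at most
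$$2n^{1-\varepsilon}\rho+n^{2-\varepsilon}\rho^2=o(1).$$
Otherwise, any two segments are joined by at least $n^{2-2\varepsilon}-1$ pairs outside the path. Each of these independently fails to be long with probability $n^{-(\mu-t)^2+o(1)}$. A union bound over pairs of segments shows that the edges that are not long form a connected graph, with probability $1-o(1)$. This event, and on it the weighted MST, are almost surely determined by the censored data $Z_e=\min\{Y_e,t\}$.

Next fix $k$ and put $m=\lfloor(n-1)/k\rfloor$. Divide the first $km$ path edges into $k$ blocks of $m$ consecutive edges. Form $G_1$ by deleting one uniformly chosen edge from each block, independently.

Each deleted edge is long with probability $1-o(1)$. Up to $o(1)$ in total variation, the law of $Z$ under $\mathbb P_{G_1}$ is therefore obtained from its law under $\mathbb P_{G_0}$ by setting a random coordinate in each block equal to $t$. Within a block, this operation has likelihood ratio $S/(m\rho)$, where $S$ is the number of long edges in the block. The ratio has mean one and variance at most $1/(m\rho)\to0$. Hence the two laws of $Z$ are indistinguishable, and so are the two laws of any tree-based estimator.

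For large $n$, every pair $ij$ with $|i-j|\ge3m$ encloses a whole block and is disconnected in $G_1$. Lemma 4.1 applies with $\gamma=1-6/k$. Let $k\to\infty$ and $\mu\to1+\sqrt2$. ∎

### 4.3. Arbitrary Estimators

*Proof of Theorem 3.1(d).* Fix $\alpha\in[1/2,1)$ and $0<\mu<\sqrt\alpha+\sqrt{2\sin\pi\alpha}$. Choose $t$ with
$$t^2<\alpha,\qquad(\mu-t)^2<2\sin\pi\alpha.$$
Fix $k$, put $M=\lfloor n/(2k^2)\rfloor$, and take $(F,e)$ from Proposition 2.3. Since $M\asymp n$, that proposition also holds for list rules of sizes $n^A$ and $n^B$.

Consider the measurements among these $2M$ vertices. Let $\mathbb Q$ be their law when the means are $0$ on $F$, $t$ on $e$, and $\mu$ elsewhere. It arises from $\mathbb P_{F+e}$ by adding $t$ to coordinate $e$. It also arises from $\mathbb P_F$ by subtracting $\mu-t$ from coordinate $e$. By Lemma 4.2 and the two parts of Proposition 2.3, both $\mathbb P_{F+e}$ and $\mathbb P_F$ are indistinguishable from $\mathbb Q$, and hence from each other.

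Now place $k$ independent copies $(F_i,e_i)$, with distinguished vertices $x_i,y_i$, on fixed disjoint subsets of $O$. Join $y_1,\dots,y_k$ by a path. At least $n(1-1/k)$ vertices remain. Split them into $k$ nearly equal groups, and join every vertex of the $i$th group to $x_i$. Let $G_1$ consist of these edges and the forests $F_i$, and let $G_0=G_1+e_1+\dots+e_k$.

The measurements within different copies are independent. All remaining measurements are independent of these and have the same law under both hypotheses. Thus $\mathbb P_{G_0}$ and $\mathbb P_{G_1}$ are indistinguishable. Vertices in different groups are connected in $G_0$ and disconnected in $G_1$, so Lemma 4.1 gives
$$\liminf R_n(\hat u)\ge(1-1/k)^3\mu/\sqrt2.$$
Let $k\to\infty$ and $\mu\to\sqrt\alpha+\sqrt{2\sin\pi\alpha}$. ∎

## 5. Conclusion

The measurements discarded by SLHC carry useful information, as Zhu et al. expected. They improve the leading term of the worst-case $\ell_1$ error beyond what any use of the weighted MST can achieve. The gain is limited, however, and the limit applies to the full MLE and to every approximation of it.

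Since the error scales as $N^{-1/2}$, Theorem 3.1 can be restated in terms of sample size. To match the worst-case accuracy that SLHC attains with $N$ measurements per distance, the best tree-based estimator needs asymptotically $(3+2\sqrt2)N/8\approx0.729N$ measurements. The estimator $\tilde u$ needs at most $0.673N$, and every estimator needs at least $0.579N$.

The exact minimax constant remains open. We do not claim that either Proposition 2.2 or Proposition 2.3 has optimal exponents.

## Appendix A. Proofs of the Results on Tip Weights

### A.1. Proof of Lemma 2.1

If positive numbers $z_i$ sum to one, then $(1-z_i)^\beta\ge\sum_{j\ne i}z_j^\beta$, so $\sum_i\psi(z_i)\le1$. Apply this to the relative sizes of the parts into which a rooted tree splits: the root alone, and the subtrees of its children. Induction gives $\sum_aq_{C,o}(a)\le1$. Multiply by $|C|/n$ and sum over the components. ∎

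### A.2. Proof of Proposition 2.2

*Step 1: changing the root.* We claim that
$$q_C(a)\ge q_{C,o}(a)/8\quad\text{for every root }o.\tag{7}$$
We use $z^\beta\le\psi(z)\le\min\{1,2z^\beta\}$. Let $v$ be the last common vertex of the paths from $a$ to $o$ and from $a$ to the centroid $c$. The subtrees at vertices before $v$ are the same for both roots, so the corresponding factors agree. Let $s$ be the size of the last such subtree, with $s=1$ if $v=a$.

The remaining factors of $q_{C,c}(a)$ have product at least $(s/|C|)^\beta$. Those of $q_{C,o}(a)$ have product at most $\psi(s/s')$, where $s'$ is the size of the subtree at $v$ for the root $o$. This subtree contains $c$, and its complement is connected or empty. Hence $s'\ge|C|/2$ and $\psi(s/s')\le8(s/|C|)^\beta$, which proves (7).

*Step 2: an integral.* Let $\varphi(t)=(1+t^{-\beta})^p$, a decreasing function. Integration by parts and the substitution $z=t^{-\beta}$ give
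$$J:=\int_0^\infty(\varphi(t)-1)\,dt=p\int_0^\infty z^{-1/\beta}(1+z)^{p-1}\,dz=\frac29\cdot\frac{\Gamma(7/18)^2}{\Gamma(7/9)}.$$
By Euler's product for the gamma function,
$$J=\frac87\prod_{j\ge1}\Big(1-\frac{49}{(18j+7)^2}\Big).$$
The first five factors have product less than $0.874<7/8$, so $J<1$. Put $K_0=1/(1-J)$.

*Step 3: one path.* Let $v_0,\dots,v_L$ be a path in a component $T$ of $F$, with edges $e_i=v_iv_{i+1}$. Let $m_i$ be the size of the component of $v_i$ after all the path edges are removed. For $0\le j\le i<L$ define
$$S_{j,i}=m_j+\dots+m_i,\qquad W_{j,i}=m_i\prod_{l=j}^{i-1}\varphi(S_{l+1,i}/m_l).$$
The component $C_i$ of $v_i$ in $F-e_i$ has $S_{0,i}$ vertices. Root it at $v_0$. We have
$$\psi(S_{l+1,i}/S_{l,i})^{-p}=\varphi(S_{l+1,i}/m_l),\qquad\psi(1/m_i)^{-p}\le m_i^{\beta p}\le m_i.$$
Therefore (7) gives
$$q_{C_i}(v_i)^{-p}\le8^pW_{0,i}.\tag{8}$$

Let $\nu_j$ be the measure with mass $W_{j,i}$ at $S_{j,i}$ for $j\le i<L$, and let $\nu_L=0$. We prove by downward induction on $j$ that
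$$\nu_j((0,\rho])\le K_0\rho\quad\text{for all }\rho\ge0.\tag{9}$$
Note that (9) implies $\int f\,d\nu_j\le K_0\int_0^\infty f(t)\,dt$ for every nonnegative nonincreasing $f$. Assume (9) for $j+1$. The measure $\nu_j$ has no mass below $m_j$, and for $\rho\ge0$,
$$\begin{aligned}\nu_j((0,m_j+\rho])&=m_j+\int_{(0,\rho]}\varphi(t/m_j)\,d\nu_{j+1}(t)\\&\le m_j+K_0(\rho+Jm_j)=K_0(m_j+\rho).\end{aligned}$$
This proves (9). Combining it with (8) yields
$$\sum_{i<L}\pi_{F-e_i}(v_i)^{-p}\le(8n)^p\int_{(0,|T|]}t^{-p}\,d\nu_0(t)\le Kn^p|T|^{1-p},$$
where $K=8^pK_0/(1-p)$.

*Step 4: summation.* Reversing the path gives the same bound for the endpoints $v_{i+1}$. By the inequality of arithmetic and geometric means, the path contributes at most $Kn^p|T|^{1-p}$ to the sum in the proposition. Finally, for $k$ distinct components, Hölder's inequality gives $\sum|T|^{1-p}\le n^{1-p}k^p$. ∎

## Appendix B. Proof of Proposition 2.3

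### B.1. Random Trees with a Marked Slot

Define positive numbers $f_j$ and $U_m$ by
$$\sum_{j\ge1}f_jz^j=1-(1-z)^\alpha,\qquad\sum_{m\ge0}U_mz^m=(1-z)^{-\alpha}.$$
Then $U_0=1$, and for $m\ge1$,
$$U_m=\sum_{\substack{i,j\ge0\\i+j=m-1}}U_if_{j+1}=\sum_{L\ge1}\ \sum_{\substack{j_1,\dots,j_L\ge1\\j_1+\dots+j_L=m}}f_{j_1}\cdots f_{j_L}.\tag{10}$$
Put $\omega_i=U_i/f_{i+1}$. For positive constants $c_1,c_2,c_3$,
$$f_j\sim c_1j^{-\alpha-1},\qquad U_m\sim c_2m^{\alpha-1},\qquad\omega_i\sim c_3i^{2\alpha}.\tag{11}$$

A binary tree is either empty, or a root vertex with an ordered pair of binary subtrees. Call its empty subtrees *slots*. Each vertex carries at most two slots.

We generate a tree with $m$ vertices and one marked slot recursively. For $m=0$, the empty tree is itself the marked slot. For $m\ge1$:

1. Choose $(i,j)$ with $i+j=m-1$, with probability $U_if_{j+1}/U_m$.
2. Generate independent marked trees of sizes $i$ and $j$. Erase the mark of the second, which we call the *bush* of the new root.
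3. Attach the two trees to the new root in uniformly random order.

Let $Q_m$ be the conditional probability, given the unmarked tree, of the slot that is actually marked. Given the unmarked tree with root subtrees of sizes $i$ and $j$, the odds that the mark lies in the first rather than the second are $U_if_{j+1}:U_jf_{i+1}=\omega_i:\omega_j$. Hence, for $s>0$,
$$\mathbb EQ_m^s=\sum_{i+j=m-1}\frac{U_if_{j+1}}{U_m}\Big(1+\frac{\omega_j}{\omega_i}\Big)^{-s}\mathbb EQ_i^s.\tag{12}$$

**Lemma B.1.** *If $0<\kappa<\sin\pi\alpha$, there are $s\in(0,\alpha/\kappa)$ and $K_1$ such that $\mathbb EQ_m^s\le K_1(m+1)^{-s\kappa}$ for all $m\ge0$.*

*Proof.* Put
$$D_m=\sum_{i+j=m-1}\frac{U_if_{j+1}}{U_m}\left[\Big(1+\frac{\omega_j}{\omega_i}\Big)^{-s}\Big(\frac{m+1}{i+1}\Big)^{s\kappa}-1\right].$$
It suffices to find $s$ such that $D_m\le0$ for all large $m$. We can then choose $K_1$ to cover the finitely many remaining values, and induct using (12).

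Write $z=(i+1)/(m+1)$, so that $1-z=(j+1)/(m+1)$. By (11), uniformly for $z$ in compact subsets of $(0,1)$,
$$\frac{U_if_{j+1}}{U_m}\sim\frac{c_1z^{\alpha-1}(1-z)^{-\alpha-1}}{(m+1)^{\alpha+1}},\qquad\frac{\omega_j}{\omega_i}\sim\Big(\frac{1-z}{z}\Big)^{2\alpha}.$$
Both comparisons hold up to constant factors for all $i,j$. The bracket in $D_m$ is $O(z^{-s\kappa})$ for $z\le1/2$. It is $O(1-z)$ for $z\ge1/2$, because $2\alpha\ge1$.

Thus $(m+1)^\alpha D_m$ is asymptotically a Riemann sum, dominated by a multiple of the integrable function $z^{\alpha-s\kappa-1}(1-z)^{-\alpha}$. Substituting $v=(1-z)/z$ in the limiting integral gives $(m+1)^\alpha D_m\to c_1I(s)$, where
$$I(s)=\int_0^\infty v^{-\alpha-1}\big[(1+v^{2\alpha})^{-s}(1+v)^{s\kappa}-1\big]\,dv.$$

We have $I(0)=0$. For $0\le s\kappa\le\alpha/2$, the $s$-derivative of the integrand is bounded by a multiple of $v^{-\alpha-1}(1+v)^{\alpha/2}\ln(1+v)$, which is integrable. For $b>\alpha$, integration by parts and Euler's reflection formula give
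$$\int_0^\infty v^{-\alpha-1}\ln(1+v^b)\,dv=\frac{\pi}{\alpha\sin(\pi\alpha/b)}.$$
Using this with $b=1$ and $b=2\alpha$, we obtain the right derivative
$$I'(0)=\frac\pi\alpha\Big(\frac{\kappa}{\sin\pi\alpha}-1\Big)<0.$$
So $I(s)<0$ for small $s>0$, as required. ∎

### B.2. The Forest and Its Bridge

Let $H=\sum_{m=1}^MU_m$, so that $H\asymp M^\alpha$. Generate two independent marked trees, each having size $m\in\{1,\dots,M\}$ with probability $U_m/H$. Label their roots $x$ and $y$. Label their other vertices by a uniformly random injection into the remaining $2M-2$ vertices.

Let $F$ be the resulting forest, with unused vertices isolated. Let $e$ join the two vertices that carry the marked slots. Then $x,y$ are disconnected in $F$ and connected in $F+e$.

*Proof of (a).* List the vertices of the path from $x$ to $y$ in $F+e$, and let their bushes have sizes $j_1-1,\dots,j_L-1$. Let $e$ be the $l$th edge of this path. The splitting probabilities telescope, so every possible value of $(j_1,\dots,j_L;l)$ has probability
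$$H^{-2}f_{j_1}\cdots f_{j_L},$$
which does not depend on $l$.

Given these data, the bushes are independent, with laws determined by their sizes, and the labelling is uniform. Thus the conditional law of $F+e$ does not depend on $l$ either. For each value of $F+e$, a list covers at most $M^A$ positions $l$. Summing first over $l$, and then over the sequences by (10), gives
$$\mathbb P\{e\in\mathcal L(F+e)\}\le M^AH^{-2}\sum_{m\le2M}U_m=O(M^{A-\alpha}).$$

*Proof of (b).* Choose $0<\kappa'<\kappa<\sin\pi\alpha$ with $B<2\kappa'$, and take $s$ from Lemma B.1. Condition on the two unmarked ordered trees and on their labels, which together determine $F$. Let $Q$ be the conditional probability of the pair of slots that is actually marked. The labels carry no information about the marks. By independence, Lemma B.1 and (11),
$$\mathbb EQ^s\le\Big(\frac{K_1}{H}\sum_{m=1}^MU_m(m+1)^{-s\kappa}\Big)^2=O(M^{-2s\kappa}).$$
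Markov's inequality gives $\mathbb P\{Q>M^{-2\kappa'}\}\to0$. A list of $M^B$ pairs of vertices accounts for at most $4M^B$ pairs of slots. Therefore
$$\mathbb P\{e\in\mathcal L(F)\}\le\mathbb P\{Q>M^{-2\kappa'}\}+4M^{B-2\kappa'}\longrightarrow0.\qquad∎$$
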